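# Online Experimental Design Beyond Least Squares: The Price of Unknown Noise Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker estimates the parameter of a linear model by querying $K$ covariates of $\mathbb R^d$ a total of $T$ times. Each covariate has its own unknown symmetric log-concave noise law. Online A-optimal design competes with least squares under known variances, a benchmark that can exceed the attainable error by a factor of order $T$. We compete with an oracle that knows the laws and uses the best design and the best estimator. For every set of covariates and every $T\ge1024K$, we determine the optimal competitive ratio up to universal constants. It is the largest number $\kappa$ of covariates lying outside a hyperplane spanned by covariates. A polynomial-time algorithm attains this ratio with no knowledge of the scales or shapes of the noise. It is also within $O(\kappa\log^2 2\kappa)$ of an oracle that samples sequentially.

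## 1 Introduction and related work

An experimenter with several instruments and a limited budget must decide how often to use each one. Their quality is usually unknown, so it has to be learned from the same measurements that serve to estimate the parameter.

Antos et al. (2010) and Carpentier et al. (2011) studied this question for the estimation of several means. Fontaine, Perrault, Valko and Perchet (2019) extended it to linear models, under the name of online A-optimal design. They obtained regret $\tilde O(T^{-2})$ for $K=d$ and $\tilde O(T^{-5/4})$ for $K>d$. Later work treats structured variances (Weltz et al., 2023) and lower bounds for mean estimation (Aznag et al., 2026).

These works judge an instrument by its variance. This suits Gaussian noise, but in general it does not minimize $\mathbb E\|\hat\beta-\beta\|^2$. Suppose that two instruments measure the same scalar, one with Gaussian noise of variance 1 and one with uniform noise of variance 2. The A-optimal design uses only the first and has error $1/T$. The midrange of the second has error $O(1/T^2)$. Both the estimator and the design were wrong.

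Adaptation to the noise law has mostly been studied for passively collected data, starting with the asymptotic theory of Stone (1975). For a location parameter and symmetric log-concave noise, Compton and Valiant (2025) attain the two-point testing rate up to logarithms. They also show that this is impossible for general symmetric unimodal noise. Wang and Gao (2026) remove the logarithms by using order statistics at several scales. In regression, Yi and Neykov (2021) study uniform noise, and Lin, Martin and Yang (2019) define optimal designs for known non-regular models. To our knowledge, no guarantee was available when the design must also adapt to unknown laws.

In this work we show that the cost of this adaptation is combinatorial. It is the size $\kappa$ of the largest cocircuit of the covariates, whatever the budget, the conditioning or the noise levels (Theorems 1 and 2). The difficulty is that the value of an instrument may lie in extreme quantiles, which only long runs reveal. Our algorithm decides where to make these runs by decomposing the inverse information matrix along cocircuits.

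## 2 Setting and description of the problem

### 2.1 Description of the setting

The covariates $X_1,\dots,X_K$ are nonzero and span $\mathbb R^d$. A query of $X_k$ returns $X_k^\top\beta+\varepsilon$, where $\varepsilon$ is a fresh draw from a density $f_k$. Each $f_k$ belongs to the class $\mathcal F$ of even log-concave densities.

Throughout, $T\ge1024K$. The letters $c,C$ denote positive universal constants that may change from line to line.

A policy $\pi$ makes at most $T$ sequential queries and returns $\hat\beta$. Its risk is $\mathcal R(\pi,f)=\sup_\beta\mathbb E\|\hat\beta-\beta\|^2$.

**Definition 1.** Let $\mathcal R^{\rm seq}(f)=\inf_\pi\mathcal R(\pi,f)$. Let $\mathcal R^{\rm fix}(f)$ be the same infimum over policies whose queries form a deterministic sequence. The *price of unknown noise* is
$$\mathcal P(X,T)=\inf_\pi\ \sup_{f\in\mathcal F^K}\frac{\mathcal R(\pi,f)}{\mathcal R^{\rm fix}(f)} .$$

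Both oracles know $f$ and may use any estimator.

**Definition 2.** Call $g\ne0$ *elementary* if the hyperplane $g^\perp$ is spanned by covariates. The set $D(g)=\{k:X_k^\top g\neq0\}$ is then a *cocircuit*. We write $\kappa$ for the largest size of a cocircuit.

We have $\kappa\le K-d+1$, with equality in general position, and $\kappa=1$ for a basis. If each coordinate of $\beta$ is measured by two instruments, then $\kappa=2$ although $K-d=d$. For comparisons along the edges of a connected graph, $\kappa$ is the size of the largest minimal edge cut.

### 2.2 Definition of the loss function

Let $f\in\mathcal F$ have distribution function $F$, and put $J=f\circ F^{-1}$. This function is positive and concave on $(0,1)$ (Bobkov, 1996), and symmetric about $1/2$. For integers $l\ge0$ and real $n\ge0$, define
$$b_l=2^lJ(2^{-l-1}),\qquad I(n)=\sum_{l:\,2^l\le n\vee1}2^{-l}b_l^2,\qquad \Pi(n)=nI(n).$$
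The quantity $I(n)$ measures the information per observation that is visible in a sample of size $n$. It is of order $\sigma^{-2}$ for Gaussian noise and $n\sigma^{-2}$ for uniform noise.

Concavity gives $b_l\le b_{l+1}\le2b_l$. Summing a geometric series yields
$$I(n)\le I(xn)\le4xI(n)\qquad(x\ge1).\tag{1}$$
The counterpart of the A-optimal value is
$$V(B)=\inf\Big\{\operatorname{Tr}\Big(\sum_k\Pi_k(n_k)X_kX_k^\top\Big)^{-1}:\ n\in\mathbb R_+^K,\ \sum_kn_k\le B\Big\}.$$
This program is in general not convex. By (1),
$$xV(xB)\le V(B)\le4x^2V(xB)\qquad(x\ge1).\tag{2}$$
We will often use the Gauss–Markov identity, with the convention $0/0=0$:
$$\operatorname{Tr}\Big(\sum_kW_kX_kX_k^\top\Big)^{-1}=\min\Big\{\sum_k\frac{\|a_k\|^2}{W_k}:\ \sum_ka_kX_k^\top=\mathrm{Id}\Big\}.\tag{3}$$

**Proposition 1.** For all $f\in\mathcal F^K$, we have $cV(T)\le\mathcal R^{\rm fix}(f)\le CV(T)$.

The proof is in Appendix B.

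## 3 A plug-in algorithm

The simplest strategy estimates each $\Pi_k$ from a pilot sample and then solves the estimated program. It succeeds when the instruments differ only in scale.

**Proposition 2.** Let $T\ge1024K(1+\log K)$. There is a policy whose risk is at most $C\mathcal R^{\rm fix}(f)$ whenever the $f_k$ are rescalings of one unknown density of $\mathcal F$.

The proof is in Appendix C. When the shapes differ, a uniform pilot only reveals $I_k(T/K)$, which may be $K$ times smaller than $I_k(T)$. Exploration must then be directed.

## 4 An algorithm that explores along cocircuits

### 4.1 Description of the algorithm

We use the conformal decomposition of Rockafellar (1969).

**Lemma 1.** Every $v\in\mathbb R^d$ is a sum of at most $d$ elementary vectors $g_\alpha$ such that $\sum_\alpha|X_k^\top g_\alpha|=|X_k^\top v|$ for all $k$.

*Proof.* Consider the vectors $g$ such that each $X_k^\top g$ vanishes or has the sign of $X_k^\top v$. They form a pointed polyhedral cone, whose extreme rays are elementary. Apply Carathéodory's theorem. ∎

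Covariates are sampled in *batches* of size $m\in\{128,256,\dots\}$. Sort a batch as $Y_{[1]}\ge\dots\ge Y_{[m]}$. For the levels $l$ with $2^l\le m/128$, set
$$r_l=m2^{-l-2}\ge32,\qquad \hat b_l=\frac1{Y_{[r_l]}-Y_{[2r_l]}},\qquad \tilde W(m)=m\sum_l2^{-l}\hat b_l^2 .$$

For each covariate, the algorithm keeps a batch size $m_k$, a weight $W_k$ and an exploration credit $u_k$. We write $\Omega=\sum_kW_kX_kX_k^\top$ and $R=\operatorname{Tr}\Omega^{-1}$. To *refine* $k$ means to double $m_k$, draw a fresh batch of that size, and replace $W_k$ by $\max\{\sqrt2W_k,\tilde W_k(m_k)\}$. Thus $R$ never increases.

**Algorithm 1.** Let $2^{i_*}$ be the largest power of two not exceeding $T/160$.

1. For each $k$, set $m_k=128$ and $u_k=0$. Draw a batch and set $W_k=\tilde W_k(128)$.
2. For each phase $i=0,\dots,i_*$, set $B=2^i$, let $R_i$ be the current value of $R$, and set $\lambda=R_i/B$. Perform the following *step* $4K$ times.
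   - **(a)** While some $k$ has $m_k<u_k$ or $W_k\|\Omega^{-1}X_k\|^2>\lambda m_k$, refine it.
   - **(b)** Decompose each column $\Omega^{-1}e_j=\sum_\alpha g_{j\alpha}$ by Lemma 1. Define probabilities on the pairs $(j,\alpha)$ by $\omega_{j\alpha}\propto(e_j^\top g_{j\alpha})_+$.
   - **(c)** For each $(j,\alpha)$, share an additional credit $B\omega_{j\alpha}/(4K)$ equally among the members of $D(g_{j\alpha})$.
3. Query each $X_k$ another $2m_k$ times and compute the estimate $\hat\theta_k$ of Lemma 3 below. Return $\hat\beta=\Omega^{-1}\sum_kW_kX_k\hat\theta_k$.

The second test in (a) is a gradient test, in the spirit of the Frank–Wolfe rule of Berthet and Perchet (2017) and Fontaine et al. (2019). Paying equally for all members of a cut is an idea from primal–dual covering algorithms (Bar-Yehuda and Even, 1981). There are $O(K\log T)$ steps and refinements, each taking polynomially many arithmetic operations.

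### 4.2 Concentration of the weights

For a batch of size $m$, let $\xi_{l,m}=\max\{\hat b_l^2/b_l^2,\ b_l^2/\hat b_l^2\}$.

**Lemma 2.**

(a) For all $x>0$, $\mathbb P(\xi_{l,m}>x)\le(C/x)^{r_l/4}$.

(b) Both $\tilde W(m)/\Pi(m)$ and its inverse have $L^2$ norm at most $C$.

(c) Take one batch of each size, and let $\underline I(\nu)=\inf_{m\ge\nu}\tilde W(m)/m$. Then $\|1/\underline I(\nu)\|_{L^2}\le C/I(\nu)$.

**Lemma 3.** From $n\ge256$ observations with density $f(\cdot-\theta)$, one can compute without knowing $f\in\mathcal F$ an unbiased estimate of $\theta$ with variance at most $C/\Pi(n)$.

Lemma 3 is a variant of the multiscale mid-summary method of Wang and Gao (2026). We need unbiasedness and a second moment, so both lemmas are proved in Appendix A.

### 4.3 Analysis of the algorithm

The first lemma shows that choosing the design from noisy weights costs only a constant.

**Lemma 4.** Algorithm 1 makes at most $T$ queries. Its output is unbiased and has risk at most $C\|R_{i_*}\|_{L^2}$.

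The second shows that the cocircuits cannot keep meeting poorly explored covariates. At a given step, let $\omega(k)$ be the sum of the $\omega_{j\alpha}$ such that $k\in D(g_{j\alpha})$.

**Lemma 5.** Let $h_k:\mathbb R_+\to[0,1]$ be nonincreasing functions. Fix a phase, and let $\bar u_k$ be the credits at its end. At some step of the phase, just before (c),
$$\sum_k\omega(k)h_k(u_k)\le\frac14+\frac\kappa B\sum_k\int_0^{\bar u_k}h_k .$$

Given a competing design, we apply this lemma and delete from $\Omega^{-1}$ the cocircuits containing a covariate that is under-explored relative to that design. The remaining matrix keeps half of the trace and vanishes on those covariates. It therefore certifies that the competitor is not much better. The details are in Appendix D.

**Theorem 1.** For all covariates and all $f\in\mathcal F^K$, the risk of Algorithm 1 is at most
$$C\,\frac{V(T/\kappa)}{\kappa}\ \le\ C\kappa\,\mathcal R^{\rm fix}(f).$$

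The first bound is often much better than the second.

**Corollary 1.** The risk of Algorithm 1 is at most $C$ times that of the A-optimal least squares design with known variances. If every $f_k$ has finite Fisher information, it is also at most $C\mathcal R^{\rm fix}(f)$ for all sufficiently large $T$.

*Proof.* The first claim follows from $I_k(n)\ge f_k(0)^2\ge1/(12\sigma_k^2)$. For the second, the Fisher information is $\int_0^1J'^2$, and its finiteness forces $J(0+)=0$. Hardy's inequality then shows that $I_k$ is bounded. Hence $BV(B)$, which is nonincreasing by (2), has a positive limit. It follows that $V(T/\kappa)/\kappa\sim V(T)$. ∎

## 5 Discussion and generalization to sequential oracles

### 5.1 A matching lower bound

The factor $\kappa$ is necessary for every set of covariates. One can hide a uniform law in a largest cocircuit, among laws that take about $T/\kappa$ queries to distinguish from it.

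**Theorem 2.** For all covariates and every policy $\pi$, some $f\in\mathcal F^K$ has $\mathcal R(\pi,f)\ge c\kappa\,\mathcal R^{\rm fix}(f)$. Consequently,
$$c\,\kappa\ \le\ \mathcal P(X,T)\ \le\ C\,\kappa .$$

The proof is in Appendix E.

### 5.2 Sequential oracles

With non-Gaussian noise, some samples are more informative than others, and a sequential oracle may react to this. The certificates built by the algorithm also control such an oracle.

**Theorem 3.** For all $f\in\mathcal F^K$, the risk of Algorithm 1 is at most $C\kappa\log^2(2\kappa)\,\mathcal R^{\rm seq}(f)$.

The proof is in Appendix F. Since $\mathcal R^{\rm seq}\le\mathcal R^{\rm fix}$, Theorem 2 shows that this is tight up to the logarithmic factor.

## 6 Conclusion

The price of not knowing the noise laws is of the order of the largest cocircuit size. For a basis, and more generally for bounded $\kappa$, one algorithm is within a constant factor of every procedure that knows the laws. Our constants are large, so for Gaussian noise these results complement the second-order regret bounds without replacing them. We do not know whether the logarithm in Theorem 3 can be removed.

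## A Concentration arguments

### A.1 Proof of Lemma 2

Write $Y_{[i]}=\theta+F^{-1}(1-U_i)$, where $U_1<\dots<U_m$ are uniform order statistics. Put $r=r_l$ and $u_0=2r/m=2^{-l-1}$. Then
$$1/\hat b_l=\int_{U_r}^{U_{2r}}\frac{du}{J(u)} .$$
For $y\ge8$, consider the event
$$U_r\ge u_0/y,\quad U_{2r}-U_r\ge u_0/y,\quad U_{2r}\le yu_0,\quad 1-U_{2r}\ge1/y.\tag{4}$$
Each of the first two conditions fails with probability at most $\binom mr(u_0/y)^r\le(2e/y)^r$. The third fails with probability at most $(3/(2y))^r$, because $\mathbb EU_{2r}^r\le(3r/m)^r$. The fourth fails with probability at most $2^my^{-m/2}\le(4/y)^r$. In total, (4) fails with probability at most $(8/y)^r$.

On (4), concavity and symmetry give $J(u_0)/y\le J\le yJ(u_0)$ throughout $[U_r,U_{2r}]$. Hence
$$\xi_{l,m}\le4y^4\qquad\text{and}\qquad H_l:=U_r/J(U_r)\le y^2/b_l.\tag{5}$$
This proves (a), and also $\mathbb EH_l^2\le C/b_l^2$. A union bound in (a) gives:

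(∗) The supremum of any family of variables $\xi_{l,m}$ with distinct values of $r_l$ has $L^4$ norm at most $C$.

The ratio $\tilde W(m)/(mI(m/128))$ is a weighted average of the $\hat b_l^2/b_l^2$. Jensen's inequality and (1) give (b).

For (c), let $m_1$ be the least batch size with $m_1\ge\nu$. Then
$$\underline I(\nu)\ge\sum_{2^l\le m_1/128}\frac{2^{-l}b_l^2}{\sup_m\xi_{l,m}} .$$
Conclude by Jensen's inequality, (∗) and (1). ∎

### A.2 Proof of Lemma 3

Use two independent batches of size $m\in(n/4,n/2]$. From the first, compute weights $c_l\propto r_l\hat b_l^2$ summing to one. From the second, compute
$$\hat\theta=\sum_lc_l\,\frac{Y_{[r_l]}+Y_{[m+1-r_l]}}2 .$$
Condition on the weights. By symmetry, $\hat\theta$ is unbiased and has variance at most $\operatorname{Var}(\sum_lc_lY_{[r_l]})$.

As in Boucheron and Thomas (2012), we use Rényi's representation $-\log U_r=\sum_{i=r}^mE_i/i$, with independent standard exponentials $E_i$. The derivative of $Y_{[r_l]}$ in $E_i$ is $\mathbf 1\{i\ge r_l\}H_l/i$. The product exponential law satisfies $\operatorname{Var}\varphi\le4\mathbb E\|\nabla\varphi\|^2$ (Bobkov and Ledoux, 1997). Since the $r_l$ form a geometric sequence, the variance is at most
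$$8\,\mathbb E\sum_{l,l'}\frac{c_lc_{l'}H_lH_{l'}}{r_l\vee r_{l'}}\le C\sum_l\frac{c_l^2}{r_lb_l^2}.$$
Let $A$ be the average of the $\xi_{l,m}^2$ of the first batch, with weights $r_lb_l^2$. By Jensen's inequality, the last sum is at most $A^2/\sum_lr_lb_l^2$. Finally, $\mathbb EA^2\le C$ and $\sum_lr_lb_l^2\ge c\Pi(n)$. ∎

## B Proof of Proposition 1

For the upper bound, take a near-optimal allocation for $V(T/2)$ and query $X_k$ exactly $\lceil n_k\rceil+256$ times. Return $\sum_ka_k\hat\theta_k$, with $a$ from (3) and $\hat\theta_k$ from Lemma 3.

For the lower bound, fix a design $x_1,\dots,x_T$. We may assume that it spans $\mathbb R^d$, since otherwise its risk is infinite. Let $\mathcal R$ be the risk of any estimator. A subscript $t$ refers to the noise law of the $t$-th query.

For $f=e^{-\psi}\in\mathcal F$, put $\bar F=1-F$ and $\varrho(x)=\bar F(|x|)/f(x)$. For $x>0$, convexity of $\psi$ gives $0\le\varrho\psi'\le1$, and $\varrho'=\varrho\psi'-1$. Therefore
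$$|\psi'|\le1/\varrho,\qquad|\varrho'|\le1,\qquad\varrho\le\varrho(0).\tag{6}$$
Say that $\varepsilon$ has *level* $l$ if $\bar F(|\varepsilon|)\in(2^{-l-2},2^{-l-1}]$. This has probability $2^{-l-1}$ and implies $1/\varrho(\varepsilon)\le4b_l$.

### B.1 A van Trees inequality

We use the van Trees method (Gill and Levit, 1995) along a direction that depends on the noise. The projection estimate below is the one behind strong self-concordance of the logarithmic barrier (Laddha et al., 2020).

**Lemma 6.** Let $\varrho_t=\varrho_t(\varepsilon_t)$ and $M=\sum_t\varrho_t^{-2}x_tx_t^\top$. Then $\mathcal R\ge\frac1{13}\mathbb E\operatorname{Tr}M^{-1}$.

*Proof.* Fix $v\neq0$, and set
$$g=M^{-1}v,\qquad\phi_t=x_t^\top g,\qquad z_t=\phi_t/\varrho_t,\qquad P_{st}=\frac{x_s^\top M^{-1}x_t}{\varrho_s\varrho_t}.$$
Then $P$ is an orthogonal projection, and $\sum_tz_t^2=v^\top M^{-1}v$ is bounded. Differentiating in $\varepsilon_s$ gives
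$$\partial_s\phi_t=2\varrho_s'\,(\varrho_t/\varrho_s)\,P_{st}z_s .$$
Let $\delta_t=\psi_t'\phi_t-\partial_t\phi_t$. By (6), $|\delta_t|\le3|z_t|$.

For $s\ne t$, integrate by parts in $\varepsilon_s$ and then in $\varepsilon_t$:
$$\mathbb E[\delta_s\delta_t]=\mathbb E[\phi_s\partial_s\delta_t]=\mathbb E[\partial_t\phi_s\,\partial_s\phi_t]\le4\,\mathbb E\big[P_{st}^2|z_sz_t|\big].$$
The integrands are bounded, because $\partial_sP$ and $\partial_sz$ are $O(1/\varrho_s)$. The boundary terms are $O(f\varrho)=O(\bar F)$, so they vanish. Since $\sum_sP_{st}^2\le1$, we obtain
$$\mathbb E\Big(\sum_t\delta_t\Big)^2\le13q,\qquad q=\mathbb E\,v^\top M^{-1}v .$$

Now draw $\beta\sim N(0,\tau^2\mathrm{Id})$ and put $\delta=\sum_t\delta_t-g^\top\beta/\tau^2$. Integration by parts gives $\mathbb E[\zeta(Y)\delta]=0$ for all smooth compactly supported $\zeta$. Thus $\mathbb E[\delta\mid Y]=0$. Also $\mathbb E[v^\top\beta\,\delta]=-q$. By Cauchy–Schwarz,
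$$\mathbb E\big(v^\top(\hat\beta-\beta)\big)^2\ge\frac{q^2}{13q+O(\tau^{-2})}.$$
Sum over an orthonormal basis and let $\tau\to\infty$. ∎

### B.2 Truncation of the large weights

Let $w_t=b_{t,l}^2$, where $l$ is the level of $\varepsilon_t$. Put
$$H_0=\sum_tb_{t,0}^2x_tx_t^\top,\qquad H=H_0+\sum_tw_tx_tx_t^\top .$$
Since $M\preceq16H$, Lemma 6 gives $\mathbb E\operatorname{Tr}H^{-1}\le C\mathcal R$. We must turn these random weights into an allocation of cost $O(T)$.

The function $\gamma(p)=\mathbb E\min\{w/p,1\}$ satisfies
$$\Pi(2/\gamma(p))\ge p,\qquad\gamma(xp)\le Cx^{-1/2}\gamma(p)\qquad(x\ge1,\ p\ge b_0^2).\tag{7}$$
The first bound follows from $p\gamma(p)\le I(n)/2+p/n$ with $n=2/\gamma(p)$. For the second, the contribution of the levels with $b_l^2\le p$ is divided by $x$. If there is a first other level $l_0$, then $b_{l_0+i}^2\le4^{i+1}p$ and $\gamma(p)\ge2^{-l_0}$. The remaining levels thus contribute at most $2^{-l_0}\sum_i2^{-i}\min\{4^{i+1}/x,1\}\le Cx^{-1/2}\gamma(p)$.

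Define the truncation $H'$ of $H$ by
$$p_t=\frac1{x_t^\top(H-w_tx_tx_t^\top)^{-1}x_t},\qquad w_t'=w_t\wedge p_t,\qquad H'=H_0+\sum_tw_t'x_tx_t^\top .$$
Note that $p_t\ge b_{t,0}^2$ and that $p_t$ is independent of $w_t$.

**Lemma 7.** For a fixed matrix $Q\ne0$, let $\Phi(H)=\operatorname{Tr}(Q^\top H^{-1}Q)$. Then $\mathbb E\log(\Phi(H')/\Phi(H))\le C$. The same holds if some terms $w_tx_tx_t^\top$ are first removed from $H$.

*Proof.* Let $s_t=w_t\|Q^\top H^{-1}x_t\|^2/\Phi(H)$, so that $\sum_ts_t\le1$. Let $y_t=w_t/p_t$. The Gauss–Markov theorem gives
$$H'^{-1}\preceq H^{-1}\Big(H_0+\sum_t\frac{w_t^2}{w_t'}x_tx_t^\top\Big)H^{-1}.$$
Hence
$$\log\frac{\Phi(H')}{\Phi(H)}\le\sum_t\log\big(1+s_t(y_t-1)_+\big).$$
It suffices to bound the mean of the $t$-th term by $C\mathbb Es_t$.

Condition on the other weights and drop the index $t$. By the Sherman–Morrison formula, $\Phi(H)=a_0+a/(p+w)$ with constants $a_0,a\ge0$. If $a=0$, then $s=0$. Otherwise, with $\eta=a_0p/a$,
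$$s=\frac y{(1+y)(1+\eta(1+y))}.$$
For $y>1$, the term is at most $\min\{\log y,1/\eta\}\le2(1+\log y)/(1+\eta)$. Since $\mathbb P(y>x)\le\gamma(xp)$, (7) bounds its mean by $C\gamma(p)/(1+\eta)$.

Conversely, (7) provides a universal $x_0$ with $\mathbb P(y>x_0)\le\gamma(p)/2$. Therefore
$$\mathbb Es\ge\frac{\mathbb E[(y\wedge1)\mathbf 1\{y\le x_0\}]}{2(1+x_0)(1+\eta)}\ge\frac{c\gamma(p)}{1+\eta}.\qquad∎$$

Let $W_t=b_{t,0}^2+w_t'$ and $q_t=1/(x_t^\top H'^{-1}x_t)\ge W_t$. Let $\Gamma_t(q)=q\gamma_t(q)=\mathbb E(w_t\wedge q)$, which is nondecreasing. We claim that
$$\Lambda=\sum_t\frac{W_t}{\Gamma_t(q_t)}\qquad\text{satisfies}\qquad\mathbb E\Lambda\le CT.\tag{8}$$

First, $b_{t,0}^2/\Gamma_t(q_t)\le1$. Next, define $q_t^-$ like $q_t$, but from the truncation of $H-w_tx_tx_t^\top$. Removing a term lowers all other thresholds, so $q_t^-\le q_t\wedge p_t$. Moreover, $(q_t^-,p_t)$ is independent of $w_t$.

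Condition on the other weights and consider $w_t'/\Gamma_t(q_t^-\vee w_t')$, which bounds $w_t'/\Gamma_t(q_t)$. The event $w_t'\le q_t^-$ contributes at most 1 to its mean. Each event $2^iq_t^-<w_t'\le2^{i+1}q_t^-$ contributes at most 2. Since $w'_t\le p_t$, the mean is at most $3+2\log_2(p_t/q_t^-)$. Lemma 7, with $Q=x_t$ and the $t$-th term removed, proves (8).

### B.3 Rounding

By Markov's inequality, Lemma 7 with $Q=\mathrm{Id}$, and (8), some realization has both $\operatorname{Tr}H'^{-1}\le C\mathcal R$ and $\Lambda\le CT$. We fix it and apply proportional volume sampling (Nikolov et al., 2019; Dereziński et al., 2020).

Take independent Poisson variables $Z_t$ with means $W_t/q_t$, and let $S=\sum_tZ_tq_tx_tx_t^\top$. The determinant and the adjugate of $S$ are affine in each $Z_t$. Their means are therefore $\det H'$ and $\operatorname{adj}H'$. Under the law tilted by $\det S/\det H'$, we get
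$$\tilde{\mathbb E}\operatorname{Tr}S^{-1}\le\operatorname{Tr}H'^{-1},\qquad\tilde{\mathbb E}Z_t=\frac{W_t}{q_t}\,\frac{\det(H'+q_tx_tx_t^\top)}{\det H'}=\frac{2W_t}{q_t}.$$
So some outcome has $\operatorname{Tr}S^{-1}\le2\operatorname{Tr}H'^{-1}$ and $\sum_t2Z_t/\gamma_t(q_t)\le8\Lambda$.

For each $t$, allocate $2Z_t/\gamma_t(q_t)$ to the covariate of query $t$. Each $\Pi_k$ is superadditive, so by (7) the resulting information matrix dominates $S$. Thus $V(CT)\le C\mathcal R$, and (2) concludes the proof. ∎

## C Proof of Proposition 2

Under a common shape, $b_{k,l}=b_{k,0}\,b_{1,l}/b_{1,0}$. Estimate the ratios $b_{1,l}/b_{1,0}$ from one batch of size in $(T/8,T/4]$, and let $\Xi_1$ be the largest $\xi_{l,m}$ of that batch. Estimate each $b_{k,0}$ from a separate batch of size in $(T/(8K),T/(4K)]$, and let $\Xi_2$ be the largest of their $\xi_{0,m}$.

By (∗), $\mathbb E\Xi_1^4\le C$. The small batches have $r_0/4\ge8(1+\log K)$, so Lemma 2(a) and a union bound give $\mathbb E\Xi_2^2\le C$. Define $\hat\Pi_k$ from the available levels. By (1), it is within a factor $\Xi=C\Xi_1^2\Xi_2$ of $\Pi_k$ on $[0,T]$, for every $k$. By independence, $\mathbb E\Xi^2\le C$.

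Solve the estimated program with budget $T/8$ to within a factor 2. Then proceed as in the upper bound of Proposition 1, using the estimated weights. The conditional risk is at most $C\Xi^2V(T/8)$. Take expectations and apply (2) and Proposition 1. ∎

## D Analysis of the cocircuit algorithm

Imagine that one batch of each size is drawn in advance for each covariate, and is *opened* when the algorithm requests it. Whether a batch is opened is independent of its content. After (a) in any step,
$$m_k\ge u_k,\qquad\|\Omega^{-1}X_k\|^2\le\frac{\lambda m_k}{W_k},\qquad W_k\ge\tilde W_k(m_k).\tag{9}$$

### D.1 Proof of Lemma 4

By the Sherman–Morrison formula and $W_kX_k^\top\Omega^{-1}X_k\le1$, refining $k$ lowers $R$ by at least $(1-2^{-1/2})W_k\|\Omega^{-1}X_k\|^2$. A refinement caused by the second test therefore lowers $R$ by at least $\lambda m_k/4$, where $m_k$ is the size before doubling. These sizes sum to at most $4B$ in a phase, and hence to at most $8\cdot2^{i_*}$ overall.

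The credits sum to at most $2\cdot2^{i_*}$. Considering the last refinement of each covariate gives $\sum_km_k\le128K+20\cdot2^{i_*}$ at the end. The number of queries is at most $4\sum_km_k\le T$.

Let $\eta_{k,m}\ge0$ be functions of the respective batches, with $\mathbb E\eta_{k,m}^2\le C$. Independence and Cauchy–Schwarz give
$$\mathbb E\sum_{\text{opened}}m\,\eta_{k,m}^2\le CT,\qquad\Big\|\sum_{\text{opened}}m\,\eta_{k,m}\Big\|_{L^2}\le CT.\tag{10}$$

At the end, put $\zeta_k=W_k/\Pi_k(m_k)$. We have $W_k=\max_{m\le m_k}\tilde W_k(m)\sqrt{m_k/m}$, and $\Pi_k(m_k)\ge(m_k/m)\Pi_k(m)$ for $m\le m_k$. Thus
$$m_k\zeta_k^2\le\sum_{m\le m_k}m\,\big(\tilde W_k(m)/\Pi_k(m)\big)^2 .$$
Lemma 2(b), (10) and Cauchy–Schwarz yield $\|\sum_km_k\zeta_k\|_{L^2}\le CT$.

Given the batches, the $\hat\theta_k$ are independent and unbiased. By Lemma 3 and (9), the conditional risk is at most
$$C\sum_k\frac{W_k^2\|\Omega^{-1}X_k\|^2}{\Pi_k(m_k)}\le C\,\frac{R_{i_*}}{2^{i_*}}\sum_km_k\zeta_k .$$
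Conclude by Cauchy–Schwarz and $2^{i_*}\ge T/320$. ∎

### D.2 Proof of Lemma 5

Let $\Delta=B/(4K\kappa)$. Let $v_k$ be $\Delta$ times the sum of $\omega(k)$ over the previous steps of the phase. Cocircuits have at most $\kappa$ members, so $v_k\le u_k$. The increments of $v_k$ are at most $\Delta$. Comparing a left Riemann sum with its integral,
$$\Delta\sum_{\text{steps}}\omega(k)h_k(u_k)\le\Delta\sum_{\text{steps}}\omega(k)h_k(v_k)\le\Delta+\int_0^{\bar u_k}h_k .$$
Sum over $k$ and average over the $4K$ steps. ∎

### D.3 Proof of Theorem 1

Fix a phase $i$. Choose deterministic $\nu_k\ge0$ and $a_k\in\mathbb R^d$ such that
$$\sum_k\nu_k\le\frac B{4\kappa},\qquad\sum_ka_kX_k^\top=\mathrm{Id},\qquad\sum_k\frac{\|a_k\|^2}{\Pi_k(\nu_k)}\le2V\Big(\frac B{4\kappa}\Big).$$
Call $k$ *deficient* when $u_k<\nu_k$. Apply Lemma 5 with $h_k(u)=\mathbf 1\{u<\nu_k\}$. At some step, the cocircuits containing a deficient covariate have total weight at most $1/2$.

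At this step, keep the $g_{j\alpha}$ that have positive weight and no deficient covariate in their cocircuit. Let $G$ be the matrix whose $j$-th column is the sum of the kept $g_{j\alpha}$. It has three properties.

- Since $\sum_{j,\alpha}(e_j^\top g_{j\alpha})_+\ge R$, we have $\operatorname{Tr}G\ge R/2\ge R_{i+1}/2$.
- If $k$ is deficient, then $G^\top X_k=0$.
- Otherwise $m_k\ge\nu_k$, so Lemma 1 and (9) give $\|G^\top X_k\|^2\le\|\Omega^{-1}X_k\|^2\le\lambda/\underline I_k(\nu_k)$.

By Cauchy–Schwarz,
$$\frac{R_{i+1}}2\le\operatorname{Tr}G=\sum_kX_k^\top Ga_k\le\Big(\frac{\lambda B}{4\kappa}\,Z\Big)^{1/2},\qquad Z=\sum_{k:\,\nu_k>0}\frac{\|a_k\|^2}{\nu_k\underline I_k(\nu_k)}.$$
That is, $R_{i+1}^2\le R_iZ/\kappa$. Lemma 2(c) and (2) give $\|Z\|_{L^2}\le CV(B/\kappa)$. With $v_i=V(2^i/\kappa)/\kappa$, we obtain
$$\|R_{i+1}\|_{L^2}^2\le Cv_i\|R_i\|_{L^2},\qquad v_i\le16v_{i+1}.\tag{11}$$

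For the initial value, let $G_0=(\sum_kI_k(1)X_kX_k^\top)^{-1}$. By (3) and Lemma 2(b),
$$\|R_0\|_{L^2}\le C\operatorname{Tr}G_0.\tag{12}$$
Moreover $\operatorname{Tr}G_0\le V(1)\le v_0$. The ratios $x_i=\|R_i\|_{L^2}/v_i$ thus satisfy $x_0\le C$ and $x_{i+1}\le C\sqrt{x_i}$. They are bounded by a universal constant.

Lemma 4 and (2) now bound the risk by $CV(T/\kappa)/\kappa$. By (2) and Proposition 1, this is at most $C\kappa\mathcal R^{\rm fix}(f)$. ∎

## E Proof of Theorem 2

Let $g$ be an elementary unit vector with $|D(g)|=\kappa$, and put $\delta=\kappa/(8T)$. Let $\xi$ have density proportional to $\exp(-(|x|-1)_+/\delta)$. Its Fisher information is at most $1/\delta$. Its total variation distance from the uniform law on $[-1,1]$ is at most $\delta$.

In the instance $f^0$, each covariate $k\in D(g)$ has noise $|X_k^\top g|\,\xi$, and the others have noise $N(0,\sigma^2)$. For $k\in D(g)$, the instance $f^k$ replaces $\xi$ by the uniform law on covariate $k$ only.

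Under $f^k$, the oracle can query a basis of $g^\perp$ once and spend the remaining queries, at least $T/2$, on $X_k$. The midrange of $n$ uniform variables on $[-1,1]$ has variance at most $2/n^2$. Hence $\mathcal R^{\rm fix}(f^k)\le9/T^2$ for all $k\in D(g)$, provided $\sigma$ is small enough.

Now run $\pi$ under $f^0$ with $\beta=0$ and with $\beta=\Delta g$, where $\Delta^2=\delta/(4T)$. Each query has Hellinger affinity at least $1-\Delta^2/(8\delta)$. The two transcripts thus have affinity at least $1-1/32$, and total variation distance at most $1/4$.

For some $k\in D(g)$, the expected numbers of queries of $X_k$ in these two runs sum to at most $2T/\kappa$. Couple $f^0$ and $f^k$ query by query. This shows that passing to $f^k$ increases the distance between the transcripts by at most $2T\delta/\kappa=1/4$. Le Cam's two-point bound gives
$$\mathcal R(\pi,f^k)\ge\frac{\Delta^2}4\Big(1-\frac12\Big)=\frac\kappa{256\,T^2}.\qquad∎$$

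## F Analysis of the sequential oracle

**Lemma 8.** Fix $f$ and a policy with risk $\mathcal R$. There are $n_k\ge0$ with $\sum_kn_k\le T$ and the following property. For all $L_k\ge1$ and every matrix $G$ whose columns $Ge_j=\sum_\alpha g_{j\alpha}$ are decomposed as in Lemma 1,
$$\sum_{j,\alpha}(e_j^\top g_{j\alpha})_+\Big(1-\sum_{k\in D(g_{j\alpha})}\frac{n_k}{L_k}\Big)_+\le C\Big(\mathcal R\sum_{k:\,n_k<L_k}n_kI_k(L_k)\|G^\top X_k\|^2\Big)^{1/2}.$$

*Proof.* Draw $\beta\sim N(0,\tau^2\mathrm{Id})$, and let $n_k^\tau$ be the expected number of queries of $X_k$. Let $n$ be a limit point of $n^\tau$ as $\tau\to\infty$.

Keep only the pairs $(j,\alpha)$ that contribute to the left side, and put $A_{kj}=\sum_\alpha|X_k^\top g_{j\alpha}|$. Then $A_{kj}\le|X_k^\top Ge_j|$, and $A_{kj}=0$ if $n_k\ge L_k$.

Fix $\tau$. We may assume that $\hat\beta$ is bounded, at an arbitrarily small cost in Bayes risk. If each $f_k$ is convolved with $N(0,s^2)$, then the Bayes risk, $n^\tau$ and $I_k(L_k)$ converge to their original values as $s\to0$. So we may also assume that each $\psi_k=-\log f_k$ is smooth, with bounded second derivative.

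Define the cutoff
$$\chi_k(x)=\min\{1,(4L_k\bar F_k(|x|)-1)_+\}.$$
Under $f_k$, we have $\mathbb P(\chi_k<1)=1/L_k$ and $\mathbb E\chi_k'^2\le8L_kJ_k(1/(2L_k))^2\le CI_k(L_k)$. By (6) and the bound on $1/\varrho$ at each level, $\mathbb E[\psi_k'^2\chi_k^2]\le8I_k(2L_k)$. Integrating by parts,
$$\mathbb E[\psi_k''\chi_k^2+\chi_k'^2]=\mathbb E(\psi_k'\chi_k-\chi_k')^2\le CI_k(L_k).\tag{13}$$

Fix the transcript $(k_t,Y_t)_t$, and view $\varepsilon_t=Y_t-X_{k_t}^\top\beta$ as a function of $\beta$. The posterior density is proportional to $e^{-U}$, where $U=\|\beta\|^2/(2\tau^2)+\sum_t\psi_{k_t}(\varepsilon_t)$. Consider the bounded Lipschitz vector field
$$g_j(\beta)=\sum_\alpha\chi_{j\alpha}\,g_{j\alpha},\qquad\chi_{j\alpha}=\min_{t:\,k_t\in D(g_{j\alpha})}\chi_{k_t}(\varepsilon_t),$$
where an empty minimum equals 1. Put $\delta_j=\nabla U\cdot g_j-\operatorname{div}g_j$. Under the posterior, integration by parts gives
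$$\mathbb E[(\beta_j-\hat\beta_j)\delta_j]=\mathbb E[e_j^\top g_j],\qquad\mathbb E\delta_j^2=\mathbb E\big[g_j^\top\nabla^2U\,g_j+\operatorname{Tr}\big((\nabla g_j)^2\big)\big].$$

The Hessian term is controlled by $|X_{k_t}^\top g_j|\le\chi_{k_t}(\varepsilon_t)A_{k_tj}$. For the trace term, let $h_t$ be the sum of the $g_{j\alpha}$ whose minimum is first attained at $t$. Write $\chi'_t=\chi'_{k_t}(\varepsilon_t)$. Almost everywhere, $\nabla g_j=-\sum_t\chi_t'h_tX_{k_t}^\top$, so
$$\operatorname{Tr}\big((\nabla g_j)^2\big)=\sum_{s,t}\chi_s'\chi_t'(X_{k_s}^\top h_t)(X_{k_t}^\top h_s)\le\sum_t\chi_t'^2\sum_s(X_{k_t}^\top h_s)^2\le\sum_t\chi_t'^2A_{k_tj}^2 .$$

Now average over the transcript. Given the past, $\varepsilon_t$ has density $f_{k_t}$, so (13) yields
$$\mathbb E\delta_j^2\le C\sum_kn_k^\tau I_k(L_k)A_{kj}^2+O(\tau^{-2}).$$
A union bound gives $\mathbb E\chi_{j\alpha}\ge1-\sum_{k\in D(g_{j\alpha})}n_k^\tau/L_k$. Sum over $j$, apply Cauchy–Schwarz and let $\tau\to\infty$. ∎

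**Proof of Theorem 3.** Fix a competing policy, with $\mathcal R$ and $n$ as in Lemma 8. In phase $i$ of Algorithm 1, set
$$\kappa'=C_1\kappa\log(2\kappa)\,T/B,\qquad\nu_k=n_k/\kappa',\qquad h_k(u)=\min\{1,\nu_k/u\},$$
with $h_k=0$ if $\nu_k=0$. Since $\sum_k\bar u_k\le2B$, concavity of the logarithm gives
$$\sum_k\int_0^{\bar u_k}h_k\le2\sum_k\nu_k\log\Big(1+\frac{\bar u_k}{\nu_k}\Big)\le\frac{2T}{\kappa'}\log\Big(1+\frac{2B\kappa'}T\Big)\le\frac B{4\kappa}$$
for a large enough universal constant $C_1$. By Lemma 5, some step has $\sum_k\omega(k)h_k(u_k)\le1/2$.

Lemma 8 holds for all $G$ and $L$ simultaneously. We apply it at this step, with $G=\Omega^{-1}$ and $L_k=\kappa'm_k$. Since $m_k\ge u_k$, its left side is at least $R/2$. Let $\eta_{k,m}=\Pi_k(m)/\tilde W_k(m)$. By (1) and (9),
$$R_{i+1}^2\le C\,\mathcal R\,\kappa'\lambda Z,\qquad Z=\sum_{k:\,m_k>\nu_k}n_k\eta_{k,m_k}.$$
Separating the cases $m_k\le n_k$ and $m_k>n_k$,
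$$Z\le\sum_k\ \sum_{\nu_k<m\le n_k}n_k\eta_{k,m}+\sum_{\text{opened}}m\,\eta_{k,m}.$$
Each inner sum has at most $1+\log_2\kappa'$ terms. Lemma 2(b) and (10) give $\|Z\|_{L^2}\le CT\log(2\kappa')$. Therefore (11) holds with
$$v_i=\mathcal R\,\kappa\log^2(2\kappa)\,(T/2^i)^3 .$$

Finally, Lemma 8 with $G=G_0$ and $L_k=2T$ gives $\operatorname{Tr}G_0\le CT^2\mathcal R$. By (12), $\|R_0\|_{L^2}\le Cv_0$. The recursion of Appendix D.3 and Lemma 4 bound the risk of Algorithm 1 by $Cv_{i_*}\le C\kappa\log^2(2\kappa)\,\mathcal R$. Taking the infimum over competing policies ends the proof. ∎
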